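# Learning to Seek Together: Multi-Agent Online Source Seeking in an Adversarial Planar Medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast mobile agents can locate fixed point sources in a periodic planar convection–diffusion field when the wind, the diffusivity and the background emission are unknown and are changed by an adversary at all times. We assume a known ellipticity bound $\Lambda$ on the medium and bounded emissions. Each agent moves freely between rounds and takes one noisy point measurement per round. The regret is the mass that the sources release before they are located, and false reports must be unlikely. For $I\ge2$ agents, $m$ sources and $K$ rounds, we give an algorithm with regret $\widetilde{\mathcal O}\big(m\Lambda^9(I^{-1/3}K^{5/6}+K^{3/4})\big)$, in which the localization accuracy enters only logarithmically. For $\Lambda\ge432$ we prove two lower bounds, up to powers of $\Lambda$ and a logarithm: $I^{-1/3}K^{5/6}(I^2K)^{-18/\Lambda}$ for any team, and $K^{1-27/\Lambda}$ for a single agent. Thus $5/6$ is the best exponent that a fixed team can guarantee for all $\Lambda$, and one agent can need time exponential in $\Lambda$ where two need polynomial time. Both lower bounds persist when the diffusivity is a known constant.

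## I. Introduction

In online source seeking, mobile agents measure an unknown field in order to locate the emitters that generate it. A standard application is the search for leaks in a pollution field. Two questions are basic: i) can the sources be found when the medium that carries the pollutant is unknown and never settles; and ii) can a team do more than divide the work of one agent?

Du, Qian, Claudel and Sun [1], [2] approached the first question through bandit learning. In [1], the field lives on a grid of $N$ points, follows known linear dynamics, and is perturbed by non-stochastic disturbances of total size $B_K$. The regret bounds stated there are $\widetilde{\mathcal O}(N^2\sqrt K+N^{5/2}B_K)$ and $\widetilde{\mathcal O}(N^2B_K^{1/3}K^{2/3})$, for disturbances motivated by unrelated emitters and by wind, respectively. These bounds are informative only when $B_K=o(K)$, and they deteriorate as the grid is refined. Real wind does not die out, and it is part of the dynamics that would have to be known.

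We therefore give the dynamics themselves to the adversary and keep only their convection–diffusion form. The adversary can then make the field with a source coincide with a source-free field outside a tiny disc. We show that the sources can still be found. Mass leaving a source must cross every scale around it, which forces the field to vary at each of these scales. The variation dissipates energy, so it can be imitated at only a limited number of places. This signature concerns *simultaneous* values of the field. Two agents can measure it, whereas it can be hidden almost perfectly from one.

### A. Related Works

Gradient-based source seeking has been developed for single vehicles [4] and for formations [5]. Its guarantees concern extrema of a regular field. AdaSearch [3] gives global guarantees for static sources with a known sensing model. For linear bandits, near-optimal rates are known under corruption [6], and the rate $B_K^{1/3}K^{2/3}$ under drift was recently established for changing action sets [7]. These rates also require a sub-linear budget. In adversarial convex optimization, two simultaneous queries are known to simplify gradient estimation [8].

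Search in turbulent plumes is usually based on a statistical model of the plume, as in infotaxis [9] and in recent multi-agent planning [11]. The closest precedent for our comparison of teams with single agents is [10], which studies how two searchers exploit a source that emits correlated pairs of particles. Stability estimates for inverse point-source problems appear in [12], [13]. We know of no earlier regret bound for an unknown, rough, adversarially varying medium.

Several of our tools are classical: kernel and regularity estimates [14]–[17], truncation for measure data [18], hole filling [19], [20], Catoni's estimator [21], and adaptive refinement of cells [22]. The lower bounds start from the radial stretch of Meyers [23], used in the manner of cloaking by a change of variables [24].

### B. Statement of Contributions

All results concern fixed sources in the plane, a medium with ellipticity bound $\Lambda$, and agents that relocate freely and precisely.

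1. Two or more agents locate every source of rate $q$ within $\mathrm{poly}(\Lambda)\cdot\widetilde{\mathcal O}(I^{-2}q^{-6}+q^{-4})$ rounds, with high probability and without false reports (Theorem 1). They need neither the dynamics nor a disturbance budget.
2. For $\Lambda\ge432$, a single agent has regret exponent at least $1-27/\Lambda$ (Theorem 2).
3. For $\Lambda\ge432$, the term $I^{-1/3}K^{5/6}$ in the regret is optimal up to $(I^2K)^{18/\Lambda}$, powers of $\Lambda$ and logarithms (Theorem 3).

Corollary 1 extends both lower bounds to a known constant diffusivity. Our regret counts undetected emission, while that of [1] counts field values, so the bounds are not directly comparable.

## II. Problem Statement

### A. Unknown Environment with Persistent Disturbances

Let the environment be the unit torus $\mathcal S=\mathbb R^2/\mathbb Z^2$. It contains $m\ge0$ sources at fixed positions $x_j$, with rates $q_j>0$. Write $\mu=\sum_jq_j\boldsymbol\delta_{x_j}$. The field satisfies
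$$\partial_t\phi=\nabla\cdot(a\nabla\phi)-\phi+\mu+g.\tag{1}$$
The $2\times2$ matrix $a(t,x)$ describes the medium, the term $-\phi$ describes deposition, and $g(t,x)$ describes unrelated emitters. None of $m,x_j,q_j,a,g$ is known.

**Assumption 1.** The matrix $a$ is measurable and, for a known $\Lambda\ge2$, satisfies $\|a\|\le\Lambda$ and $\xi^\top a\xi\ge|\xi|^2/\Lambda$ for all $\xi\in\mathbb R^2$.

**Assumption 2.** The emissions satisfy $\sum_jq_j\le1$ and $\|g(t,\cdot)\|_2\le1$ for all $t$.

**Remark 1.** The matrix $a$ need not be symmetric. If $a=\kappa\mathbf I+\psi\mathbf R$, where $\mathbf R$ is rotation by a right angle, then (1) is the convection–diffusion equation with diffusivity $\kappa$ and incompressible wind $\mathbf R\nabla\psi$. No continuity of $a$ or $g$ is assumed, and the cumulative size of the disturbances may grow linearly in time.

We use the following standard facts [14]–[17]. Under Assumption 1, the equation $\partial_tv=\nabla\cdot(a\nabla v)$ has a kernel $\Gamma(t,x;s,y)\ge0$ that integrates to one in $x$ and in $y$, and
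$$\Gamma(t,x;s,y)\le C\big(1+\Lambda/(t-s)\big).\tag{2}$$
For $t-s$ bounded below, the kernel is Hölder continuous, uniformly over such media. Here and below, $C$ and $c$ are positive absolute constants. The *field* is the solution that has been running since the infinite past:
$$\phi(t,x)=\int_{-\infty}^te^{s-t}\int_{\mathcal S}\Gamma(t,x;s,y)\,\big(\mu(dy)+g(s,y)\,dy\big)\,ds.\tag{3}$$
It is Hölder continuous away from the sources, with a modulus depending only on $\Lambda$ and the distance to them.

### B. Multi-Agent Source Seeking

There are $I$ agents, who share their information. Round $k\ge1$ occupies the time interval $(k-1,k]$. In its first half, each agent $i$ travels to any position $p_k[i]\in\mathcal S$. The team then measures at an instant $t_k$ of its choice in the window $W_k=[k-\frac12,k]$, obtaining
$$z_k^i=\phi(t_k,p_k[i])+n_k^i,$$
where the $n_k^i$ are independent standard Gaussians. The adversary may choose $a$ and $g$ on $(k-1,k]$ as a function of all earlier rounds. It does not see the random choices of round $k$.

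After each round the team may *report* positions. Fix an accuracy $\rho\in(0,\frac12]$ and a confidence level $\delta\in(0,\frac1{10}]$. A source is *located* once a point within distance $\rho$ of it has been reported. An algorithm is *reliable* if, in every environment satisfying the two assumptions, with probability at least $1-\delta$ all its reports are within $\rho$ of a source. The cumulative regret is
$$R_K=\sum_{k=1}^K\sum_{j=1}^mq_j\,\mathbf 1\{x_j\text{ is not located by the end of round }k\}.$$
Unlike a sum of the largest field values, this criterion cannot be met by placing several agents around one strong source.

## III. Development of the Online Algorithm

The algorithm has two ingredients: 1) a test that estimates the local variance of the field from simultaneous readings; and 2) a search that refines the cells in which this variance is large.

### A. Estimation of the Local Variance

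For dyadic $r\le\frac14$, let $\mathcal D_r$ be the partition of $\mathcal S$ into squares of side $r$. For $Q\in\mathcal D_r$, let $Q^*$ be the concentric square of side $3r$. Write $\mathrm{Var}_S\,v$ for the variance of $v(X)$ when $X$ is uniform in $S$. The *local variance* in round $k$ is
$$V_k(Q)=2\int_{W_k}\mathrm{Var}_{Q^*}\,\phi(t,\cdot)\,dt.$$

Let $I\ge2$ and $\nu=1/\lfloor I/2\rfloor$. Let $C_0\ge1$ be an absolute constant large enough for Lemma 1 and Proposition 1 below. A *test* takes a nonempty set $\mathcal A\subset\mathcal D_r$, a threshold $0<\tau\le\Lambda^{-6}$ and a number $L\ge1$. It sets
$$\lambda=\min\Big\{\frac1{C_0\Lambda^2\log^2(1/(r\tau))},\ \frac{\tau}{8\nu^2}\Big\},\qquad n=\Big\lceil\frac{4|\mathcal A|L}{\lambda\tau}\Big\rceil,\tag{4}$$
and runs for $n$ rounds.

In each round, the team draws a cell $Q_k\in\mathcal A$, two points $X_k,X_k'\in Q_k^*$ and an instant $t_k\in W_k$, all uniformly and with fresh randomness. It sends $\lfloor I/2\rfloor$ agents to each point. From the two averaged readings $\bar z_k,\bar z_k'$ it forms
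$$Y_k=\tfrac12(\bar z_k-\bar z'_k)^2-\nu.$$
With $\chi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$, the test returns
$$\widehat V(Q)=\frac{|\mathcal A|}{\lambda n}\sum_{k:\,Q_k=Q}\chi(\lambda Y_k).$$

**Lemma 1.** Under Assumptions 1 and 2, let $\overline V(Q)$ be the average of $V_k(Q)$ over the $n$ rounds of a test. Conditionally on the preceding rounds, with probability at least $1-2|\mathcal A|e^{-L}$,
$$|\widehat V(Q)-\overline V(Q)|\le\tfrac12\overline V(Q)+\tfrac12\tau\qquad\text{for all }Q\in\mathcal A.\tag{5}$$

*Proof:* See Appendix I. ∎

### B. Multi-Agent Online Source Seeking via Refinement

Define
$$D(r)=C_0\Lambda^6\rho^{-2}(r/\rho)^{1/(C_0\Lambda^5)}.$$
This will bound the local variance of a small cell that is far from all sources. Algorithm 1 runs in epochs, each of which looks for sources of rate at least $q$.

> **Algorithm 1: Source seeking in an adversarial medium**
>
> **Initialization:** Given $\Lambda,\rho,\delta$, set the test counter $b=0$.
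>
> **For** $q=\frac12,\frac14,\frac18,\dots$ **do**
>
> **Step 1** (*Covering*): Set $\tau=q^2/(16C_0^2\Lambda^6)$. Let $r$ be the largest dyadic number with $r\le q/(2C_0\Lambda)$, and let $\mathcal A=\mathcal D_r$.
>
> **Step 2** (*Testing*): Increase $b$ by one and run a test with $L=\log(4b^2|\mathcal A|/\delta)$. Delete the cells with $\widehat V(Q)<\tau$. If none remain, go to the next $q$.
>
> **Step 3** (*Reporting*): If $r\le\rho/9$ and $D(r)<\tau/3$, report the centers of the remaining cells and go to the next $q$.
>
> **Step 4** (*Refining*): Replace each remaining cell by its four children, halve $r$, and return to Step 2.

**Remark 2.** The tested cell is redrawn in every round. If cells were tested in a known order, the adversary could move a single decoy along with the agents.

## IV. Regret Analysis

### A. On Teams of Two or More Agents

The analysis rests on three deterministic properties of the local variance. They hold in every round, whatever the adversary does.

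**Proposition 1.** Under Assumptions 1 and 2, the following hold for every $k$ and every dyadic $r\le\frac14$.

1. If $Q\in\mathcal D_r$ contains $x_j$, then $q_j\le C_0\big(\Lambda^3\sqrt{V_k(Q)}+\Lambda r\big)$.
2. $\sum_{Q\in\mathcal D_r}V_k(Q)\le C_0\Lambda^2\log(1/r)$.
3. If $r\le\rho/9$ and no source is within $\rho$ of the center of $Q\in\mathcal D_r$, then $V_k(Q)\le D(r)$.

*Proof:* See Appendix II-A. ∎

The first property keeps a source visible at every small scale. The second limits the number of decoys, and the third eventually removes them.

**Theorem 1.** Under Assumptions 1 and 2, let $I\ge2$. With probability at least $1-\delta$, every report of Algorithm 1 is within $\rho$ of a source, and every source $x_j$ is located within
$$C\Lambda^{36}\log^5\!\Big(\frac{\Lambda}{q_j\rho\delta}\Big)\Big(\frac1{I^2q_j^6}+\frac1{q_j^4}\Big)\tag{6}$$
rounds. On the same event, for all $K\ge1$,
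$$R_K\le Cm\Lambda^9\log^{5/4}\!\Big(\frac{\Lambda K}{\rho\delta}\Big)\big(I^{-1/3}K^{5/6}+K^{3/4}\big).$$

*Proof:* See Appendix II-B. ∎

### B. On a Single Agent

A single agent sees one value of each snapshot of the field. We construct random snapshots in which a source is present, yet that value has essentially the same distribution at every point outside a tiny disc.

**Theorem 2.** Let $\Lambda\ge432$, $I=1$ and $K\ge2$. For every reliable algorithm there is a deterministic environment satisfying Assumptions 1 and 2, with one source of rate
$$q\ge\frac{c\,K^{-27/\Lambda}}{\Lambda^2\log K},$$
in which the algorithm makes no report in $K$ rounds with probability at least $\frac12$. On that event,
$$R_K\ge\frac{c\,K^{1-27/\Lambda}}{\Lambda^2\log K}.$$

*Proof:* See Appendix II-D. ∎

### C. On the Limits of Any Team

Against a team, the adversary can still remove the source from the mean of the readings. The team must then detect a small change in their covariance.

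**Theorem 3.** Let $\Lambda\ge432$, $I\ge1$ and $K\ge1$. For every reliable algorithm there is a deterministic environment satisfying Assumptions 1 and 2, with one source of rate $q\ge c\Lambda^{-1}(I^2K)^{-1/6-18/\Lambda}$, in which the algorithm makes no report in $K$ rounds with probability at least $\frac12$. On that event,
$$R_K\ge c\Lambda^{-1}(I^2K)^{-18/\Lambda}\,I^{-1/3}K^{5/6}.$$

*Proof:* See Appendix II-E. ∎

**Corollary 1.** Theorems 2 and 3 remain true when all environments, including those in the definition of reliability, are restricted to $a=\Lambda^{-1}\mathbf I+\psi\mathbf R$.

*Proof:* See Appendix II-F. ∎

### D. Further Discussions

First, for fixed $\Lambda\ge432$, fixed $I\ge2$ and a bounded number of sources, the optimal regret exponent lies between $\frac56-\frac{18}\Lambda$ and $\frac56$. For one agent it is at least $\frac{15}{16}$, and it tends to one as $\Lambda$ grows. Suppose next that $\Lambda\ge\max\{432,\log K\}$ is polylogarithmic in $K$, with one source and fixed $\rho,\delta$. The bounds then match: the optimal regret is $\widetilde\Theta(K)$ for one agent and $\widetilde\Theta(I^{-1/3}K^{5/6})$ for $2\le I\le K^{1/4}$.

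Second, in a time-invariant field one agent can reproduce the $I$ readings of a round in $I$ rounds, so a team is at most $I$ times faster. Here the leading term of (6) decreases as $I^{-2}$, and the second agent is worth far more than that. Taking $K=\lceil e^\Lambda\rceil$ in Theorem 2 hides a source of rate at least $c\Lambda^{-3}$ from one agent for $e^\Lambda$ rounds. For fixed $\rho,\delta$, two agents locate any such source in $\Lambda^{\mathcal O(1)}$ rounds.

Third, one may want agents to occupy the sources, as in [1]. Let two agents run Algorithm 1, and station a further agent at each report that is more than $2\rho$ from all stationed agents. On the event of Theorem 1, this uses at most $m$ further agents and puts one within $3\rho$ of every located source.

Finally, the model has limits. We do not treat moving sources, speed limits or three dimensions, and the powers of $\Lambda$ are not optimized. Assumption 1 bounds the stream function rather than the wind speed, so smoother winds may permit smaller regret. Algorithm 1 also measures at very fine scales. Some such precision is unavoidable, since Lemma 2 below produces fields with and without a source that agree outside an extremely small disc.

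## V. Conclusion

Fixed point sources in a uniformly elliptic planar medium can be located with sub-linear regret, without a model of the transport and under disturbances that never vanish. Two agents attain the exponent $5/6$ for every ellipticity bound, and no fixed team can guarantee a smaller exponent for all such bounds. The exponent of a single agent tends to one as the bound grows.

## Appendix I: Proof of Lemma 1

We first recall why (2) is linear in $\Lambda$. Let $v$ solve $\partial_tv=\nabla\cdot(a\nabla v)$ from time $0$, with $\|v\|_1\le1$. Then $\frac d{dt}\|v\|_2^2\le-2\Lambda^{-1}\|\nabla v\|_2^2$, and Nash's inequality gives $\|v\|_2^2\le C(1+\|\nabla v\|_2)$. Hence $\|v(t)\|_2^2\le C(1+\Lambda/t)$. Combining this with the same bound for the adjoint equation gives (2).

The measure $\mu+g\,dx$ has total variation at most $2$. Interpolating between $L^1$ and (2) in (3) yields $\|\phi(t)\|_1\le2$ and
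$$\|\phi(t)\|_p\le C\int_0^\infty e^{-s}(1+\Lambda/s)^{1-1/p}\,ds\le C\Lambda p,\qquad p\ge1.\tag{7}$$

Condition on the rounds before $k$, which determine the field on $W_k$, and on $Q_k=Q$. Put
$$Z=\big(\phi(t_k,X_k)-\phi(t_k,X'_k)\big)/\sqrt2.$$
Then $Y_k=(Z+\xi)^2-\nu$, where $\xi\sim\mathcal N(0,\nu)$ is independent of $Z$. Therefore
$$\mathbb EY_k=\mathbb EZ^2=V_k(Q),\qquad\mathbb EY_k^2=\mathbb EZ^4+4\nu V_k(Q)+2\nu^2.$$

For $p\ge\max\{4,\log(1/r)\}$, (7) gives $(\mathbb E|Z|^p)^{1/p}\le C\Lambda p\,r^{-2/p}\le C'\Lambda p$. With $M=eC'\Lambda p$, splitting at $|Z|=M$ gives
$$\mathbb EZ^4\le M^2V_k(Q)+M^4e^{-p}.$$
Take $p$ to be a large absolute multiple of $\log(1/(r\tau))$. Since $\tau\le\Lambda^{-6}$ and $r\le\frac14$, the last term is at most $\tau$. For large $C_0$, (4) gives $\lambda(M^2+4)\le1$, and so
$$\tfrac\lambda2\,\mathbb EY_k^2\le\tfrac12V_k(Q)+\tfrac14\tau.\tag{8}$$

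Now fix $Q$ and let $\widetilde Y_k=Y_k\mathbf 1\{Q_k=Q\}$. Write $\mathbb E_k$ for expectation given the rounds before $k$. Since $e^{\pm\chi(x)}\le1\pm x+x^2/2$, the partial sums in
$$\exp\sum_k\Big(\pm\big(\chi(\lambda\widetilde Y_k)-\lambda\,\mathbb E_k\widetilde Y_k\big)-\tfrac{\lambda^2}2\,\mathbb E_k\widetilde Y_k^2\Big)$$
define a supermartingale for each sign. By Markov's inequality, both final exponents are at most $L$ with probability at least $1-2e^{-L}$. The cell $Q$ is drawn with probability $1/|\mathcal A|$. Multiplying by $|\mathcal A|/(\lambda n)$ and using (8) gives
$$|\widehat V(Q)-\overline V(Q)|\le\tfrac12\overline V(Q)+\tfrac14\tau+\frac{|\mathcal A|L}{\lambda n}.$$
The choice of $n$ and a union bound over $Q$ complete the proof. ∎

## Appendix II: Proofs of Main Theorems

### A. Proof of Proposition 1

Spread each source uniformly over a disc of radius $\varepsilon$. By (2), continuity of $\Gamma$ and dominated convergence, the resulting field converges to $\phi(t)$ in $L^2$ for each $t$ as $\varepsilon\to0$. It also obeys (7), so its local variances converge to those of $\phi$. It therefore suffices to prove the three bounds for all small $\varepsilon$.

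We keep the symbols $\phi,\mu$ for the smeared objects. Locally in time, $\phi\in L^2(H^1)\cap H^1(H^{-1})$, and
$$\langle\partial_t\phi,\zeta\rangle+\int\nabla\zeta\cdot a\nabla\phi=\int\zeta\,(\mu+g-\phi)\qquad\text{for }\zeta\in L^2(H^1).\tag{9}$$

For a square $S$ of side $R\le\frac34$, let $0\le\eta\le1$ vanish outside $S$, equal one on the concentric square of side $2R/3$, and satisfy $|\nabla\eta|\le6/R$. Put
$$[v]=\frac{\int\eta^2v}{\int\eta^2},\qquad w=\phi-[\phi].$$
Since $\int\eta^2\ge4R^2/9$, the weighted and ordinary means of $\phi$ on $S$ differ by at most $\frac32(\mathrm{Var}_S\,\phi)^{1/2}$. Hence
$$\int|\nabla\eta|^2\le36,\qquad\int|\nabla\eta|^2w^2\le C\,\mathrm{Var}_S\,\phi.\tag{10}$$

**Statement 1.** Take $S=Q^*$. For $\ell>0$, let $h(s)=\pi^{-1}\arctan(s/\ell)$, and let $H$ be its primitive with $H(0)=0$. Use the test function
$$\zeta=\eta^2\big(2-h(w)+[h(w)]\big).$$
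The factor in parentheses lies in $[1,3]$. Since $\mu\ge0$, we have $\int\zeta\mu\ge q_j$ when $\varepsilon<r/2$. The term $[h(w)]$ accounts for the motion of the mean $[\phi]$, and the chain rule gives
$$\langle\partial_t\phi,\zeta\rangle=\frac d{dt}\int\eta^2\big(2\phi-H(w)\big).$$
As $|H(w)|\le|w|/2$, the integral on the right is at most $C\int_S|\phi|\le C\Lambda r$ in absolute value. Likewise $|\int\zeta(g-\phi)|\le C\Lambda r$. Assumption 1 and Young's inequality give
$$\begin{aligned}\nabla\zeta\cdot a\nabla\phi&\le6\Lambda\eta|\nabla\eta||\nabla\phi|-\Lambda^{-1}\eta^2h'(w)|\nabla\phi|^2\\&\le9\Lambda^3|\nabla\eta|^2/h'(w)=9\pi\Lambda^3|\nabla\eta|^2(\ell+w^2/\ell).\end{aligned}$$
Averaging (9) over $W_k$ and using (10), we obtain
$$q_j\le C\Lambda^3\big(\ell+V_k(Q)/\ell\big)+C\Lambda r.$$
Taking the infimum over $\ell$ proves the statement.

**Statement 2.** Let $\phi_M$ be $\phi$ clipped to $[-M,M]$, and take $\zeta=\phi_M$. The first term of (9) is the derivative of a quantity between $0$ and $M\|\phi\|_1\le2M$. The right side is at most $2M$, because $\phi\,\phi_M\ge0$. Thus
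$$\int_{W_k}\int|\nabla\phi_M|^2\le3\Lambda M.$$
Take $p=4\log(1/r)$ and $M=eC\Lambda p$, with $C$ from (7). Then
$$\|\phi-\phi_M\|_2^2\le M^{2-p}\|\phi\|_p^p\le M^2r^4.$$
By Poincaré's inequality,
$$\mathrm{Var}_{Q^*}\,\phi\le C\int_{Q^*}|\nabla\phi_M|^2+Cr^{-2}\int_{Q^*}(\phi-\phi_M)^2.$$
Almost every point lies in nine of the squares $Q^*$. Therefore
$$\sum_QV_k(Q)\le C\Lambda M+CM^2r^2\le C\Lambda^2\log(1/r).$$

**Statement 3.** For $R\le\rho$, let $S_R$ be the square of side $R$ concentric with $Q$. For small $\varepsilon$, $\mu$ vanishes on $S_\rho$. Let $E(R)$ and $U(R)$ be the averages over $W_k$ of $\int_{S_R}|\nabla\phi|^2$ and $\mathrm{Var}_{S_R}\phi$, respectively.

Take $S=S_R$ and $\zeta=\eta^2w$. Since $\int\eta^2w=0$, (9) and Young's inequality give
$$\frac12\frac d{dt}\int\eta^2w^2+\frac1{2\Lambda}\int\eta^2|\nabla\phi|^2\le2\Lambda^3\int|\nabla\eta|^2w^2+\|\eta w\|_2.$$
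Moreover $\|\eta w\|_2^2\le\int_{S_R}\phi^2\le R\|\phi\|_4^2\le C\Lambda^2R$. Averaging in time yields
$$E(R/3)\le C\Lambda^4\big(U(R)+\sqrt R\big).\tag{11}$$

The planar Sobolev–Poincaré inequality states that $\mathrm{Var}_{S_R}\phi\le CR^{-2}(\int_{S_R}|\nabla\phi|)^2$. Split this integral between $S_{\theta R}$ and its complement, and apply Cauchy–Schwarz to each part. This gives
$$U(R)\le C\big(E(R)-E(\theta R)+\theta^2E(\theta R)\big).$$
Insert this in (11), with $\theta=c\Lambda^{-2}\le\frac1{16}$ small enough to absorb the term containing $\theta^2$. For an absolute $C_1\ge1$,
$$E(\theta R)\le C_1\Lambda^4\big(E(R)-E(\theta R)+\sqrt R\big).$$
Hence $E(\theta R)\le(1-\gamma)(E(R)+\sqrt R)$, where $\gamma=1/(1+C_1\Lambda^4)\le\frac12$.

The increasing function $\widetilde E(R)=E(R)+2\sqrt R$ therefore satisfies $\widetilde E(\theta R)\le(1-\gamma)\widetilde E(R)$. By (7) and (11), $\widetilde E(\rho/3)\le C\Lambda^6\rho^{-2}$. Since $\gamma/\log(1/\theta)\ge c\Lambda^{-5}$, iteration gives
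$$V_k(Q)=U(3r)\le CE(3r)\le C\Lambda^6\rho^{-2}(r/\rho)^{c\Lambda^{-5}}.$$
This completes the proof. ∎

### B. Proof of Theorem 1

By Lemma 1, all tests satisfy (5) with probability at least $1-\sum_b\delta/(2b^2)\ge1-\delta$. Work on this event and fix an epoch $q$.

*Strong sources survive.* If a tested cell contains a source with $q_j\ge q$, Proposition 1-1) gives $V_k(Q)\ge4\tau$ in every round. By (5), $\widehat V(Q)\ge\tau$. The source is thus followed down to Step 3, where it is located.

*Reports are correct.* By (5), a surviving cell has $\overline V(Q)\ge\tau/3$. When Step 3 reports, Proposition 1-3) then forces a source within $\rho$ of its center.

*Few cells are tested.* Let $\mathcal L=\log(\Lambda/(q\rho\delta))$. The stopping rule keeps $\log(1/r)$, and hence the number of tests in the epoch, below $C\Lambda^5\mathcal L$. By Proposition 1-2), at most $3C_0\Lambda^2\log(1/r)/\tau$ cells survive a test. The initial cover has at most $C\Lambda^2q^{-2}$ cells. Every test in the epoch therefore has
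$$|\mathcal A|\le C\Lambda^{13}\mathcal Lq^{-2},\qquad L\le C\mathcal L,\qquad\lambda^{-1}\le C\Lambda^{12}\mathcal L^2(1+I^{-2}q^{-2}).$$
By (4), the epoch lasts at most $C\Lambda^{36}\mathcal L^5(I^{-2}q^{-6}+q^{-4})$ rounds. Summing these geometrically growing bounds up to the first epoch with $q\le q_j$ proves (6).

A source with $q_j<1/K$ contributes at most $1$ to $R_K$. Put $B=C\Lambda^{36}\log^5(\Lambda K/(\rho\delta))$. Any other source contributes at most
$$\min\{Kq_j,BI^{-2}q_j^{-5}\}+\min\{Kq_j,Bq_j^{-3}\}\le B^{1/6}I^{-1/3}K^{5/6}+B^{1/4}K^{3/4}.$$
Summing over $j$ completes the proof. ∎

### C. A Cloaking Lemma

Both lower bounds prescribe a field first and then find a medium that produces it. Let $(r,\theta)$ now denote polar coordinates about a point $y\in\mathcal S$.

**Lemma 2.** There is an absolute $c_0>0$ with the following property. Let $0<\alpha\le\frac18$, $0<r_0\le\frac1{32}$ and $q\ge0$. Let $\varphi(t,x)$ be Lipschitz, and suppose that at each time:

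(a) For $r<\frac18$, we have $\varphi=\varphi(t,y)+\mathrm{Re}(f(r)e^{i\theta})+u(x)$, with $f$ complex-valued and Lipschitz. For $r\le r_0$, the ratio $f(r)/r$ is constant and $u=0$.

(b) Almost everywhere in $r_0<r<\frac18$, we have $f\ne0$ and
$$\mathrm{Re}\frac{rf'}f\ge\alpha,\qquad\Big|\frac{rf'}f\Big|\le2,\qquad q\le\frac{\alpha|f|}{10},\qquad|\nabla u|\le\frac{\alpha|f|}{10r}.$$

(c) The quantities $|\varphi-\frac12|$, $|\partial_t\varphi|$ and $|f|$ are at most $c_0$. For $r>\frac1{16}$, $\varphi$ is $C^2$ in $x$ and $|\Delta\varphi|\le c_0$.

Then
$$\phi=\varphi+\frac q{2\pi}\log_+\frac{r_0}r$$
is the field of $\mu=q\boldsymbol\delta_y$ for some $a=\kappa\mathbf I+\psi\mathbf R$ and some $g\ge0$. These satisfy Assumptions 1 and 2 with $18/\alpha$ in place of $\Lambda$.

*Proof:* Write $F=f(r)e^{i\theta}=F_1+iF_2$ and $h=|f|/r$. For $r<\frac18$, define
$$J_F=(\partial_2F_2,-\partial_1F_2),\qquad J_1=J_F-\frac q{2\pi r}\,\hat r,$$
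where $\hat r$ is the radial unit vector. Then $\nabla\cdot J_1=-q\boldsymbol\delta_y$. For $r<r_0$ the map $F$ is complex linear, so $J_F=\nabla F_1$ and $J_1=\nabla\phi$.

For $r_0<r<\frac18$, condition (b) gives $|\nabla F_1|,|J_F|\le\sqrt5\,h$ and
$$\nabla F_1\cdot J_F=\det DF=\mathrm{Re}(\bar ff')/r\ge\alpha h^2.$$
The vectors $\nabla\phi$ and $J_1$ differ from $\nabla F_1$ and $J_F$ by at most $\alpha h/10$. Hence $\nabla\phi\cdot J_1\ge\alpha h^2/2$, and both vectors have length at most $3h$. It follows that $J=J_1$ satisfies
$$\nabla\phi\cdot J\ge\frac\alpha{18}\max\{|\nabla\phi|^2,|J|^2\}.\tag{12}$$

Take a fixed smooth cutoff $0\le\eta\le1$, equal to one for $r\le\frac1{16}$ and to zero for $r\ge\frac18$. Set $J=\eta J_1+(1-\eta)\nabla\phi$. Condition (12) is convex in $J$ and holds for $J=\nabla\phi$, so it holds almost everywhere.

Identify vectors with complex numbers and set $\kappa+i\psi=J/\nabla\phi$. Where $\nabla\phi=0$ we also have $J=0$, and we set $a=\mathbf I$. Then $a\nabla\phi=J$, and (12) gives $\kappa\ge\alpha/18$ and $\|a\|\le18/\alpha$. Equation (1) holds with
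$$g=\partial_t\varphi+\phi-\nabla\eta\cdot(J_1-\nabla\phi)-(1-\eta)\Delta\varphi.$$
This differs from $\frac12+\frac q{2\pi}\log_+(r_0/r)$ by at most $Cc_0$, and $q\le c_0$. For small $c_0$, we get $g\ge0$ and $\|g\|_2\le1$.

It remains to identify $\phi$ with (3). For $r<\varepsilon<r_0$, replace the logarithm by $\log(r_0/\varepsilon)+\frac12(1-r^2/\varepsilon^2)$. Since $a=\mathbf I$ there, this gives a bounded energy solution with the smeared source. Its forcing tends to $g$ in $L^2$, uniformly in time. Bounded solutions defined for all time are unique, because differences decay exponentially in $L^2$. This solution is therefore given by (3), and letting $\varepsilon\to0$ completes the proof. ∎

In the remaining proofs, $\alpha=54/\Lambda\le\frac18$. The media of Lemma 2 then satisfy Assumption 1 even with $\Lambda/3$ in place of $\Lambda$. Let $\mathcal E_y$ be the event that, during the first $K$ rounds, the algorithm makes no report and takes no measurement within $2r_0$ of $y$.

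### D. Proof of Theorem 2

**An exact correction.** Let $G(v)=1/(1+e^{-v})$ be the logistic distribution function, and let $\omega$ be uniform on $[0,2\pi]$. Define
$$\Psi(p,\sigma)=\log\mathbb E\frac1{p+(1-p)e^{\sigma\cos\omega}}-\log\mathbb E\frac1{1-p+pe^{-\sigma\cos\omega}}.$$
This function is smooth on $[0,1]\times[-1,1]$, even in $\sigma$, and zero at $\sigma=0$. Consequently
$$|\Psi|+|\partial_p\Psi|\le C\sigma^2,\qquad|\partial_\sigma\Psi|\le C|\sigma|.\tag{13}$$

Let $\beta$ be logistic and independent of $\omega$. For any fixed $\theta$, the variable $X=\beta+\sigma\cos(\theta+\omega)$ has the continuous distribution function $G_\sigma(v)=\mathbb E\,G(v-\sigma\cos\omega)$. At $p=G(v)$, the two expectations defining $\Psi$ equal $G_\sigma(v)/G(v)$ and $(1-G_\sigma(v))/(1-G(v))$. Hence
$$X+\Psi(G(X),\sigma)=G^{-1}(G_\sigma(X))\quad\text{is logistic for all }\sigma,\theta.\tag{14}$$

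**The environment.** Put $r_0=1/(32\sqrt K)$, $H=\log(100K)$ and $\epsilon=c_1/H$, where $c_1$ is a small absolute constant. Let $\sigma(r)=c_1\alpha r^\alpha$ on $[r_0,\frac18]$. Extend it linearly to $\sigma(0)=0$, and cut it off smoothly between $\frac18$ and $\frac14$. Let $\eta_0(r)$ be zero for $r\le r_0$, one for $r\ge2r_0$, and linear in between.

On each window $W_k$, hold $(\beta(t),\omega(t))$ at an independent copy of $(\beta,\omega)$, with $\beta$ clipped to $[-H,H]$. Interpolate linearly between windows, starting from $(0,0)$ for $t\le0$. Define
$$X=\beta(t)+\sigma(r)\cos(\theta+\omega(t)),\qquad\varphi=\tfrac12+\epsilon\big(X+\eta_0(r)\Psi(G(X),\sigma(r))\big).$$

Apply Lemma 2 with $f=\epsilon\sigma e^{i\omega}$ and $u=\epsilon\eta_0\Psi$. For $r_0<r<\frac18$ we have $rf'/f=\alpha$, and (13) gives
$$|\nabla u|\le C\epsilon\sigma^2/r\le Cc_1\alpha|f|/r.$$
The quantities in (c) are at most $C\epsilon H=Cc_1$. For small $c_1$, the lemma therefore applies with
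$$q=\frac{\alpha\epsilon\sigma(r_0)}{10}\ge\frac{c\,K^{-27/\Lambda}}{\Lambda^2\log K}.$$
Let $\mathbb P_y$ be the law of the interaction with this random environment.

**Comparison with no source.** Let $\mathbb P_0$ correspond to the spatially constant field $\phi_0=\frac12+\epsilon\beta(t)$. It is admissible, with no source, $a=\Lambda^{-1}\mathbf I$ and $g=\partial_t\phi_0+\phi_0$. By reliability, no report is made with $\mathbb P_0$-probability at least $0.9$. For $y$ uniform in $\mathcal S$,
$$\mathbb E_y\mathbb P_0(\mathcal E_y)\ge0.9-4\pi r_0^2K\ge0.88.$$

In each round, $(\beta,\omega)$ is independent of the past and of the agent's choice. Without clipping, (14) shows that a reading taken at $r\ge2r_0$ has the same law in both environments. Clipping changes each law by at most $2e^{-H}$ in total variation. Coupling the two interactions round by round gives
$$\mathbb P_y(\mathcal E_y)\ge\mathbb P_0(\mathcal E_y)-4Ke^{-H}=\mathbb P_0(\mathcal E_y)-0.04.$$
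By averaging, some $y$ and some realization of the environment give $\mathcal E_y$ probability greater than $\frac23$. On this event $R_K=qK$. ∎

### E. Proof of Theorem 3

**The environment.** Fix a smooth 1-periodic function $P$ with $P(s)=s$ for $|s|\le\frac14$. Let $\varphi_0(x)=\frac12+\epsilon P(x^{(1)})$, where $x^{(1)}$ is the first coordinate and $\epsilon$ is a small absolute constant. Put
$$\ell=\tfrac1{48}(I^2K)^{-1/6},\qquad r_0=\ell^3,$$
and draw $y$ uniformly from $[-\frac18,\frac18]^2$. Define
$$\sigma(r)=\begin{cases}\ell\,(r/\ell)^\alpha,&r_0\le r\le\ell,\\(3\ell-r)/2,&\ell\le r\le3\ell,\\0,&r\ge3\ell,\end{cases}$$
and extend it linearly to $\sigma(0)=0$.

On each window, hold $\omega(t)$ at $\pm\pi/2$ according to an independent fair coin. Interpolate linearly between windows, starting from $0$ for $t\le0$. Thus $\cos\omega\ge0$ at all times. Let
$$\varphi=\varphi_0+\epsilon\sigma(r)\cos(\theta+\omega(t)).$$

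This has the form required by Lemma 2, with $u=0$ and $f=\epsilon(r+e^{i\omega}\sigma)$. We compute
$$\epsilon^{-2}\,r\,\mathrm{Re}(\bar ff')=r^2+r\sigma\sigma'+r(\sigma+r\sigma')\cos\omega.\tag{15}$$
The first two inequalities of (b) hold on each of three ranges.

- For $r_0<r<\ell$, we have $r\sigma'=\alpha\sigma$. Then (15) equals $r^2+\alpha\sigma^2+(1+\alpha)r\sigma\cos\omega\ge\alpha|f/\epsilon|^2$. Also $|rf'|\le|f|$.
- For $\ell<r<3\ell$, we have $\sigma'=-\frac12$ and $\sigma\le r$. Checking $\cos\omega=0$ and $\cos\omega=1$ shows that (15) is at least $r^2/2\ge|f/\epsilon|^2/8$. Also $|rf'|\le\frac32|f|$.
- For $r>3\ell$, we have $rf'/f=1$.

Moreover $|f|\ge\epsilon\max\{r,\sigma\}\ge\epsilon\ell^{1+2\alpha}$ for $r\ge r_0$. Condition (c) holds for small $\epsilon$, since $3\ell\le\frac1{16}$. The lemma therefore applies with
$$q=\alpha\epsilon\ell^{1+2\alpha}/10\ge c\Lambda^{-1}(I^2K)^{-1/6-18/\Lambda}.$$

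**Comparison with no source.** The field $\varphi_0$ is admissible, with no source, $a=\Lambda^{-1}\mathbf I$ and $g=\varphi_0-\Lambda^{-1}\Delta\varphi_0$. Let $\mathbb P_0$, $\mathbb P'_y$ and $\mathbb P_y$ be the laws of the interaction when readings come from $\varphi_0$, $\varphi$ and $\phi$, respectively. As $\phi=\varphi$ for $r\ge r_0$, we have $\mathbb P_y(\mathcal E_y)=\mathbb P'_y(\mathcal E_y)$. Reliability gives
$$\mathbb E_y\mathbb P_0(\mathcal E_y)\ge0.9-64\pi IK\ell^6\ge0.89.$$

Condition on the past and on the positions in a round, and subtract $\varphi_0$ from the readings. Under $\mathbb P_0$ they form a standard Gaussian vector. Under $\mathbb P'_y$ they form an equal mixture of its shifts by $\pm v$, where
$$|v_i|\le\ell\,\mathbf 1\{|p_k[i]-y|\le3\ell\}.$$
Since $\log\cosh s\ge s^2/2-s^4/12$, the relative entropy of the first law with respect to the second is
$$\tfrac12|v|^2-\mathbb E\log\cosh(|v|\xi)\le\tfrac14|v|^4\le\tfrac I4\sum_iv_i^4,\qquad\xi\sim\mathcal N(0,1).$$

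Under $\mathbb P_0$ the positions are independent of $y$, so each is within $3\ell$ of $y$ with probability at most $144\pi\ell^2$. The chain rule gives
$$\mathbb E_y\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_y)\le36\pi KI^2\ell^6<10^{-4}.$$
By Pinsker's and Jensen's inequalities, $\mathbb E_y\mathbb P_y(\mathcal E_y)\ge0.88$. Some $y$ and some sequence of coins therefore give $\mathcal E_y$ probability greater than $\frac23$. On this event $R_K=qK$. ∎

### F. Proof of Corollary 1

We use two results from homogenization.

(i) Consider bounded, uniformly elliptic, possibly nonsymmetric coefficients on a bounded time interval. Parabolic G-convergence, with convergence of fluxes, implies $L^2$ convergence of solutions. It is metrizable and local, and it follows from almost everywhere convergence. For periodic $a$, the coefficients $a(nx)$ converge in this sense to the homogenized matrix [25].

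(ii) For constants $\kappa_0>0$, $\psi$ and $s$, the square checkerboard with phases $\kappa_0\mathbf I+(\psi\pm s)\mathbf R$ has homogenized matrix $\sqrt{\kappa_0^2+s^2}\,\mathbf I+\psi\mathbf R$ [26], [27].

The source-free environments in the preceding proofs already have $a=\Lambda^{-1}\mathbf I$, and reliability was used only for them. Those proofs thus still produce a deterministic medium $a=\kappa\mathbf I+\psi\mathbf R$ in which $\mathcal E_y$ has probability greater than $\frac23$. It satisfies $\kappa\ge3/\Lambda$ and $\|a\|\le\Lambda/3$.

Approximate $(\kappa,\psi)$ almost everywhere by its averages on dyadic space–time boxes. This preserves both bounds. On each box, use a fine checkerboard with $\kappa_0=1/\Lambda$ and $s=\sqrt{\kappa^2-\kappa_0^2}$. Its phases have norm at most $1/\Lambda+2\Lambda/3\le\Lambda$. By (i), (ii) and a diagonal argument, there are admissible media $a_n=\Lambda^{-1}\mathbf I+\psi_n\mathbf R$ that G-converge to $a$ on every bounded time interval.

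Keep $\mu$ and $g$ fixed, and let $\phi_n$ be the corresponding fields. By (2) and the uniform continuity of the kernels, the errors from smearing the source and from omitting the distant past in (3) are small uniformly in $n$. Hence $\phi_n\to\phi$ in $L^2([0,K]\times\mathcal S)$. The fields are equicontinuous for $r\ge r_0$, so the convergence is uniform there. Since the noise is Gaussian, the probability of $\mathcal E_y$ converges as well. It exceeds $\frac12$ for large $n$. ∎
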